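# On the number of stopping times needed for optimal stopping from all initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosso and Perelli proved that a stopping time depending on an initial σ-algebra and on an independent noise can be approximated by choosing, along a finite partition, among stopping times of the noise alone. We ask how many stopping times of the noise are needed to stop a diffusion $\varepsilon$-optimally from every point of a $k$-dimensional compact set of initial states. The answer depends on how they may be combined. For problems with smooth fit and a regular stopping region, $O(\varepsilon^{-k/2})$ of them suffice for a partition. If minima may be taken, $O(\varepsilon^{-(k+1)/4})$ suffice. If both minima and maxima may be taken, $\varepsilon^{-1/2-o(1)}$ suffice, so that the dimension disappears from the exponent. None of the three exponents can be lowered, for any $k$. For merely Lipschitz data, minima and maxima give the exponent $2$, which is again optimal and independent of the dimension.

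## 1 Introduction

We study the optimal stopping, on a finite horizon $[0,T]$, of the diffusion

$$dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_0=x\in\mathbb R^d,\tag{1.1}$$

driven by an $m$-dimensional Brownian motion $W$. Write $X^x$ for the solution and $\mathcal T$ for the set of $[0,T]$-valued stopping times of $W$. The reward is

$$J(x,\tau)=\mathbb E\Big[\int_0^\tau f(s,X^x_s)\,ds+g(X^x_\tau)\Big],\qquad\tau\in\mathcal T,$$

and $v(t,x)$ denotes the value of the problem started from $x$ at time $t$. We call $\tau$ *$\varepsilon$-optimal at $x$* if $J(x,\tau)\ge v(0,x)-\varepsilon$.

Suppose that the initial state is random, and measurable with respect to a σ-algebra $\mathcal G$ independent of $W$. A stopping time may then use both $\mathcal G$ and $W$. Cosso and Perelli [6, Theorem 3.1] showed that every such stopping time is an almost sure limit of stopping times

$$\sum_{i=1}^N\tau_i\mathbf 1_{G_i},\qquad \tau_i\in\mathcal T,\quad (G_i)_i\subset\mathcal G\ \text{ a partition of }\Omega.\tag{1.2}$$

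They deduced the dynamic programming principle from this fact, and applied it to mean field problems in [7]. Their theorem gives no bound on $N$. Its proof approximates events by finite unions of rectangles, which produces stopping times of the form

$$\omega\mapsto\min\{\tau_i(\omega):\ \omega\in G_i\},\qquad \tau_i\in\mathcal T,\quad G_i\in\mathcal G\ \text{ possibly overlapping}.\tag{1.3}$$

The last two steps of that proof make the sets $G_i$ disjoint. This raises two questions: how many $\tau_i$ are needed for a given accuracy, and does disjointness have a cost?

Call a finite set $\mathscr L\subset\mathcal T$ a *library*. Let $\mathscr L^\wedge$ be the set of minima of elements of $\mathscr L$, and $\mathscr L^{\wedge\vee}$ the lattice generated by $\mathscr L$ under minima and maxima. Fix a compact set $K$ of initial states, contained in an affine subspace of dimension $k\ge1$. We denote by

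$$N_0(\varepsilon)\ \ge\ N_\wedge(\varepsilon)\ \ge\ N_{\wedge\vee}(\varepsilon)$$

the least size of a library such that $\mathscr L$, $\mathscr L^\wedge$, $\mathscr L^{\wedge\vee}$, respectively, contains an $\varepsilon$-optimal stopping time for each $x\in K$. The first two numbers correspond to (1.2) and (1.3).

Our main result is that, for problems with smooth fit and a regular stopping region (Assumption (B)),

$$N_0(\varepsilon)\le C\varepsilon^{-k/2},\qquad N_\wedge(\varepsilon)\le C\varepsilon^{-(k+1)/4},\qquad N_{\wedge\vee}(\varepsilon)\le\varepsilon^{-1/2-o(1)}\tag{1.4}$$

(Theorems 2.2 and 2.3), and that each exponent is optimal for every $k$ (Theorems 3.1 and 3.2). Thus disjointness nearly doubles the exponent when $k$ is large, and allowing maxima removes the dimension from it. For $k=d\le3$ the three exponents occur in one explicit problem, whose solution is the exit time of Brownian motion from a ball. For Lipschitz data we construct a library of size $O(\varepsilon^{-2}\log(1/\varepsilon))$ that serves all problems at once (Theorem 2.1).

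To our knowledge these numbers have not been studied before. The exponent $k/2$ is the familiar one for quantization under a locally quadratic loss, see [10] and the recent [5]; for quantization of the state in optimal stopping, see [2]. We include it for comparison with the other two. Theorem 2.1 rests on a discretization of the noise, in the spirit of [3, 15]. Restricting exercise to a deterministic grid of mesh $h$ typically costs order $h$, already in dimension one [9]. Such a grid needs $\varepsilon^{-1}$ dates, whereas (1.4) provides $\varepsilon^{-1/2-o(1)}$ random dates common to all initial states.

Several of our arguments have precedents elsewhere. Kabluchko, Vysotsky and Zaporozhets [11] showed that a symmetric random walk in general position stays in some half-space through the origin for $n$ steps with probability $n^{-1/2+o(1)}$, in every fixed dimension. The central estimate in Theorem 2.3 is an analogue for nonlinear flows and curved moving boundaries, in which a drift is removed by the Cameron–Martin formula as in [1]. The covering in Proposition 4.2 uses the square-root scaling of Dudley [8]. The lower bounds for $N_\wedge$ use the fooling set and counting methods of communication complexity [14], Behrend's observation on midpoints in a sphere [4], and Macbeath regions [16].

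Section 2 contains the assumptions and the upper bounds, and Section 3 the lower bounds. Section 4 proves two auxiliary results which do not involve the diffusion.

## 2 The approximation problem

**Setting and notation.** Let $(\mathcal F_s)_s$ be the completed filtration of $W$. The letters $C,c$ denote positive constants, which may change from line to line and, unless stated otherwise, depend on the problem and on $K$. We always take $\varepsilon$ small. The following hypotheses hold throughout. Apart from the regularity in time, they are those of [6].

**Assumption (A).** The functions $b,\sigma,f,g$ are continuous, and there are $L\ge1$ and $q\ge0$ such that:

1. $b,\sigma$ are $L$-Lipschitz in $x$, and $|b(t,0)|+|\sigma(t,0)|\le L$;
2. $|\sigma(t,x)-\sigma(s,x)|\le L(1+|x|)|t-s|^{1/2}$;
3. $|f(t,x)|+|g(x)|\le L(1+|x|^q)$.

Set $w=v-g\ge0$ and $S=\{(s,y)\in[0,T)\times\mathbb R^d: w(s,y)=0\}$. Let $\hat\tau^x\le T$ be the first zero of $w(s,X^x_s)$. We use the following standard facts, see [6, Proposition 2.2 and Remark 2.2] and [17, Theorem 2.2]. The function $v$ is continuous with polynomial growth, and the process

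$$Y_s=v(s,X^x_s)+\int_0^sf(r,X^x_r)\,dr,$$

stopped at $\hat\tau^x$, is a martingale.

**Remark 2.1.** Suppose that a finite subset of $\mathcal T$ contains an $\varepsilon$-optimal stopping time for each $x\in K$, and let $\tau^x$ be the first one in a fixed enumeration. Since $v$ and $J(\cdot,\tau)$ are continuous, this choice is Borel in $x$. If $\xi$ is $\mathcal G$-measurable with values in $K$, then $\tau^\xi$ has the form (1.2). By independence, its conditional reward given $\mathcal G$ is at least $v(0,\xi)-\varepsilon$. It is therefore enough to consider deterministic initial states.

**Proposition 2.1.** *Let $x\in K$ and $\tau\in\mathcal T$, and let $E$ be an event on which $\tau\le\hat\tau^x$. Then*

$$v(0,x)-J(x,\tau)\le\mathbb E\big[w(\tau,X^x_\tau)\mathbf 1_E\big]+C\,\mathbb P(E^c)^{1/2}.$$

**Proof.** The left-hand side is the expectation of $Y_{\tau\wedge\hat\tau^x}-\int_0^\tau f(s,X^x_s)ds-g(X^x_\tau)$. This variable equals $w(\tau,X^x_\tau)$ on $E$, and it is bounded in $L^2$ uniformly in $x\in K$ and $\tau$. ∎

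**A universal library.** Our first result needs no information on the stopping region.

**Theorem 2.1.** *For every $n\ge2$ there is a library $\mathscr L_n$, depending only on $n,m,T$ and having at most $C_T\,mn\log(mn)$ elements, with the following property. If (A) holds and $f,g$ are $L$-Lipschitz in $x$, then for every $x\in\mathbb R^d$ there is $\tau\in\mathscr L_n^{\wedge\vee}$ such that*

$$J(x,\tau)\ge v(0,x)-C_{L,T}(1+|x|)\,n^{-1/2}.$$

**Proof.** Let $h=T/n$, $t_i=ih$ and $\Delta_i=W_{t_i}-W_{t_{i-1}}$. Obtain $Z_i$ by truncating each coordinate of $\Delta_i$ at $\pm4\sqrt m$ and rounding it towards zero to a multiple of $h/(2\sqrt m)$. Then $Z_i$ is centered, it takes at most $(16m/h+1)^m$ values, and $\mathbb E|Z_i-\Delta_i|^2\le h^2$. Let $\mathscr L_n$ be the library given by Proposition 4.1 for the times $t_0,\dots,t_n$ and the labels $Z_0=0,Z_1,\dots,Z_n$.

Put $\bar X_0=x$ and

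$$\bar X_{i+1}=\bar X_i+\int_{t_i}^{t_{i+1}}b(s,\bar X_i)ds+\sigma(t_i,\bar X_i)Z_{i+1},\qquad \bar G_i=\sum_{j<i}\int_{t_j}^{t_{j+1}}f(s,\bar X_j)ds+g(\bar X_i).$$

Compared with the usual error decomposition for the Euler scheme, the rounding adds a martingale whose second moment is at most $C(1+|x|^2)nh^2$. The inequalities of Doob and Gronwall therefore give

$$\mathbb E\max_i|\bar X_i-X^x_{t_i}|^2\le C_{L,T}(1+|x|^2)h.$$

Hence, for stopping times with values in the grid, the expected reward under $\bar G$ differs from $J(x,\cdot)$ by at most $C_{L,T}(1+|x|)\sqrt h$. Rounding $\hat\tau^x$ up to the grid has a cost of the same order.

Since $Z_{i+1}$ is independent of $\mathcal F_{t_i}$, backward induction shows that the Snell envelope of $\bar G$ in the filtration $(\mathcal F_{t_i})_i$ is, at step $i$, a function of $Z_0,\dots,Z_i$. Its first contact time with $\bar G$ is optimal for $\bar G$, and belongs to $\mathscr L_n^{\wedge\vee}$ by Proposition 4.1. ∎

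**Remark 2.2.** The exponent $2$ in the resulting bound $N_{\wedge\vee}(\varepsilon)\le C\varepsilon^{-2}\log(1/\varepsilon)$ cannot be lowered uniformly over this class. Take $d=m=3$, $T=1$, $X^x=x+W$, $K=[0,1]^3$ and $f=0$. For $\rho$ the inverse of a large integer, put $\delta=\rho^3$ and $g(x)=(\delta-\operatorname{dist}(x,\rho\mathbb Z^3))^+$.

The set $\{g\ge\delta/2\}$ has density of order $\delta^2$. From any starting point, the expected time spent in it before time $1$ lies between $c\delta^2$ and $C\delta^2$. For the upper estimate, bound the time integral of the heat kernel by $C|z|^{-1}e^{-|z|^2/4}$. By the strong Markov property the set is hit with probability at least $c/C$, so $v(0,\cdot)\ge c'\delta$.

On the other hand, each $\tau\in\mathscr L^{\wedge\vee}$ satisfies $J(x,\tau)\le\sum_{\tau_i\in\mathscr L}\mathbb E\,g(x+W_{\tau_i})$, and the integral of this sum over $K$ is at most $C|\mathscr L|\delta^3$. For $\varepsilon=c'\delta/2$ we obtain $N_{\wedge\vee}(\varepsilon)\ge c\varepsilon^{-2}$.

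**Regular problems.** In the rest of this section we also impose the following conditions.

**Assumption (B).**

1. $b,\sigma$ are $C^\infty$ in $x$, and each of their derivatives of order at least one is bounded.
2. For $(u,y)\in S$, $s\le u$ and $z\in\mathbb R^d$,
$$w(s,z)\le L(1+|z|^q)\big(|z-y|^2+u-s\big).$$
3. For each $(u,y)\in S$ there is a unit vector $\nu$ with $|\sigma(u,y)^T\nu|\ge1/L$ such that
$$0\le s\le u,\quad\langle\nu,z-y\rangle\ge L\Big(|z-y|^2+\frac{u-s}{T-u}\Big)\quad\Longrightarrow\quad(s,z)\in S.$$

**Remark 2.3.** Condition 2 is a quantitative form of smooth fit. It holds if $w$ is Lipschitz in time and has a Lipschitz gradient in space. Condition 3 is one-sided, and allows the boundary to accelerate near $T$. By Taylor's formula it holds, for large $L$, if $\sigma\sigma^T\ge cI$ and $S=\{\phi\le0\}$, where $\phi$ has bounded first and second space derivatives, $|\partial_t\phi|\le C/(T-t)$ and $|\phi|+|\nabla\phi|\ge c$. Proposition 3.1 gives explicit examples.

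Let $\Pi\supset K$ be an affine subspace of dimension $k$, and let $K'\subset\Pi$ be a closed cube containing every point of $\Pi$ within distance $9$ of $K$. Under (B), the flow $x\mapsto X^x_s$ has a smooth version, and

$$\Lambda^{(\ell)}_s=1+\sup_{u\le s}\ \max_{0\le j\le\ell}\ \max_{x\in K'}|D_x^jX^x_u|$$

is a continuous adapted process with finite moments of all orders, for every $\ell$; see [13, Section 4.6]. Derivatives are taken along $\Pi$.

**Partitions and minima.** For both bounds, the library consists of the first times at which a whole ball of initial states has been carried close to the stopping region.

**Theorem 2.2.** *Under (A) and (B), $N_0(\varepsilon)\le C\varepsilon^{-k/2}$ and $N_\wedge(\varepsilon)\le C\varepsilon^{-(k+1)/4}$.*

**Proof.** Write $\Lambda=\Lambda^{(2)}$ and $\Gamma=(L+1)\Lambda^2$, and fix $\delta\in(0,1)$. For a closed ball $B\subset K'$ set

$$\tau_B=\inf\Big\{s:\ \max_{x'\in B}w(s,X^{x'}_s)\le2L\Lambda_s^q\,(35\,\Gamma_s\delta)^2\Big\}.$$

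Both sides of the inequality are continuous and adapted, and $w(T,\cdot)=0$, so $\tau_B\in\mathcal T$. For $x\in B$ we have

$$w(\tau_B,X^x_{\tau_B})\le C\Lambda_T^{q+4}\delta^2.\tag{2.1}$$

Write $S_u=\{y:(u,y)\in S\}$. By (B)-2,

$$\operatorname{dist}(X^{x'}_u,S_u)\le35\,\Gamma_u\delta\ \text{ for all }x'\in B\quad\Longrightarrow\quad\tau_B\le u.\tag{2.2}$$

STEP 1. *Partitions.* Cover $K$ by $C\delta^{-k}$ balls of radius $\delta$ centered in $K$. If $x$ lies in such a ball $B$ and $u=\hat\tau^x<T$, then $|X^{x'}_u-X^x_u|\le2\Lambda_u\delta$ for $x'\in B$. Thus $\tau_B\le\hat\tau^x$ by (2.2). By (2.1) and Proposition 2.1, $\tau_B$ is $C\delta^2$-optimal at $x$. This proves the first bound.

STEP 2. *Minima.* Let $\mathcal B$ be the family of at most $C\delta^{-(k+1)/2}$ balls given by Proposition 4.2. For $x\in K$ put

$$\tau^x=\min\{\tau_B:\ x\in B\in\mathcal B\}.$$

By (2.1) and Proposition 2.1, $\tau^x$ is $C\delta^2$-optimal at $x$ as soon as $\tau^x\le\hat\tau^x$.

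To prove this inequality, suppose that $u=\hat\tau^x<T$. Let $y=X^x_u$, take $\nu$ from (B)-3, and put $\Psi(z)=\langle\nu,z-y\rangle-L|z-y|^2$. The set $\{\Psi\ge0\}$ is a ball of radius $R=1/(2L)$ contained in $S_u$. A point $z$ at distance $D\ge R$ from its center satisfies $-\Psi(z)=L(D^2-R^2)\ge D-R$. Hence $\operatorname{dist}(z,S_u)\le\Psi(z)^-$ for all $z$.

Let $a=(D_xX^x_u)^T\nu$ and $\bar x=x+a/(2\Gamma_u)\in\Pi$, so that $|x-\bar x|\le1$. For $x'\in K'$, Taylor's formula gives

$$\Psi(X^{x'}_u)\ge\langle a,x'-x\rangle-\Gamma_u|x'-x|^2=\Gamma_u\big(|x-\bar x|^2-|x'-\bar x|^2\big).$$

By Proposition 4.2, there is $B\in\mathcal B$ containing $x$ on which the right-hand side is at least $-35\,\Gamma_u\delta$. Then (2.2) yields $\tau^x\le\tau_B\le u$. ∎

**Minima and maxima.** The next result rests on two facts. The flow has a short description at each date, and only about $\sqrt n$ of the $n$ dates of a grid are used by any initial state at all.

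**Theorem 2.3.** *Under (A) and (B), for every $\gamma>1/2$ there is $C_\gamma$ such that $N_{\wedge\vee}(\varepsilon)\le C_\gamma\,\varepsilon^{-\gamma}$.*

**Proof.** Fix $\eta\in(0,1/(q+3))$ and an integer $\ell\ge k/\eta$. Constants may depend on $\eta$. For large $n$ put

$$h=T/n,\qquad t_i=ih,\qquad\lambda=h^{-\eta},\qquad\delta=3\lambda\sqrt h.$$

We call an event *overwhelming* if its complement has probability $O(h^p)$ for every $p$. The proof has five steps.

STEP 1. *Control of the flow.* Let $E$ be the event that $\Lambda^{(\ell)}_T\le\lambda$ and that, for all $x\in K$ and all $i$,

$$|W_s-W_{t_i}|+|X^x_s-X^x_{t_i}|\le\lambda(|s-t_i|+h)^{1/2},\qquad s\in[0,T],\tag{2.3}$$

$$|X^x_s-X^x_{t_i}-\sigma(t_i,X^x_{t_i})(W_s-W_{t_i})|\le\lambda(t_i-s+h),\qquad s\in[0,t_i].\tag{2.4}$$

We claim that $E$ is overwhelming. Write $\sigma_r=\sigma(r,X^x_r)$. For $s\in[t_j,t_{j+1}]$ with $j<i$, the vector in (2.4) equals, up to sign,

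$$\int_s^{t_i}b(r,X^x_r)dr+\int_s^{t_i}(\sigma_r-\sigma_{t_j})dW_r-(\sigma_{t_i}-\sigma_{t_j})(W_{t_i}-W_s).$$

By (A) and the Burkholder–Davis–Gundy inequality, its supremum over these $s$ has $L^p$ norm at most $C_p(t_i-t_j)$. Likewise, for any $j$, the supremum over $[t_j,t_{j+1}]$ of the left-hand side of (2.3) has $L^p$ norm at most $C_p(|t_i-t_j|+h)^{1/2}$.

Apply Markov's inequality and a union bound over $i$, $j$ and an $h^3$-net of $K$. This gives both estimates on the net, with $\lambda/2$ in place of $\lambda$, on an overwhelming event. The event $\{\Lambda_T^{(\ell)}\le\lambda\}$ is also overwhelming. On it the flow is $\lambda$-Lipschitz, which extends the estimates from the net to $K$.

STEP 2. *A rule based on finitely many labels.* By the theorem of Kolmogorov and Tikhomirov [12], the maps $K'\to\mathbb R^d$ whose derivatives of order $0,\dots,\ell$ are bounded by $\lambda$ admit a $\sqrt h$-net $\mathcal Q$, in the uniform norm, with

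$$\log|\mathcal Q|\le C(\lambda/\sqrt h)^{k/\ell}\le C\lambda.$$

Let $Z_i\in\mathcal Q$ be the element nearest to $x\mapsto X^x_{t_i}$, with ties broken in a fixed order. Put $\Sigma_i=\bigcup_{u\in[t_i,t_{i+1}]}S_u$. For $x\in K$ let $\iota(x)$ be the least $i<n$ such that

$$\operatorname{dist}(Z_i(x),\Sigma_i)\le\delta,\tag{2.5}$$

and let $\iota(x)=n$ if there is none. Call $i<n$ *active* if $i=\iota(x)$ for some $x\in K$. Whether $i$ is active depends only on $Z_0,\dots,Z_i$.

On $E$, if $\hat\tau^x\in[t_i,t_{i+1})$, then (2.3) implies (2.5). Also on $E$, if $\iota(x)=i<n$, then

$$\text{there is }(u,y)\in S\text{ with }u\in[t_i,t_{i+1}]\text{ and }|X^x_{t_i}-y|\le2\delta.\tag{2.6}$$

Using (B)-2, we conclude that on $E$, for all $x\in K$,

$$t_{\iota(x)}\le\hat\tau^x,\qquad w\big(t_{\iota(x)},X^x_{t_{\iota(x)}}\big)\le C\lambda^{q+2}h.\tag{2.7}$$

STEP 3. *Before an active date, the noise stays almost in a half-space.* For $0\le j<i\le n-2$ put

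$$\vartheta=\min\{t_i-t_j,\ T-t_{i+1},\ 1\},\qquad r_0=\vartheta^2\lambda^{-6}.$$

Fix a $\lambda^{-2}$-net $\mathcal N$ of the unit sphere of $\mathbb R^m$ with $|\mathcal N|\le C\lambda^{2m}$. If $r_0<h$, let $F_{j,i}=\Omega$. Otherwise let $F_{j,i}$ be the event that, for some $e\in\mathcal N$,

$$\langle e,W_{t_i-r}-W_{t_i}\rangle\le C_1\big(\lambda\sqrt h+\lambda^{-1}\sqrt{r+h}\big)\qquad\text{for all }r\in[0,r_0].\tag{2.8}$$

This event depends only on the increments of $W$ in $[t_j,t_i]$. We claim that, for a suitable constant $C_1$,

$$E\cap\{i\text{ is active}\}\subset F_{j,i}.\tag{2.9}$$

Assume $r_0\ge h$ and $i=\iota(x)$. Take $(u,y)$ from (2.6) and $\nu$ from (B)-3. For $s=t_i-r<t_i$ we have $(s,X^x_s)\notin S$ by (2.7). Hence (B)-3 and (2.3) give

$$\langle\nu,X^x_s-y\rangle\le L\Big(|X^x_s-y|^2+\frac{r+h}{\vartheta}\Big)\le C\lambda^2\,\frac{r+h}{\vartheta}.$$

Moreover $|\sigma(u,y)-\sigma(t_i,X^x_{t_i})|\le C\delta$, so (2.3) and (2.4) give

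$$|X^x_s-y-\sigma(u,y)(W_s-W_{t_i})|\le2\delta+C\lambda^2(r+h).$$

Combine these estimates, divide by $|\sigma(u,y)^T\nu|\ge1/L$, and replace the direction of $\sigma(u,y)^T\nu$ by a nearest $e\in\mathcal N$. By (2.3) we obtain

$$\langle e,W_{t_i-r}-W_{t_i}\rangle\le C\lambda\sqrt h+C\lambda^2\,\frac{r+h}{\vartheta}+\lambda^{-1}\sqrt{r+h}.$$

For $r,h\le r_0$ we have $\lambda^2\sqrt{r+h}/\vartheta\le\sqrt2/\lambda$. This proves (2.9).

STEP 4. *There are few active dates.* Let $r_0\ge h$ and fix $e$. The left-hand side of (2.8) is a real Brownian motion $\beta_r$. Put $\psi(r)=C_1\lambda^{-1}(\sqrt{r+h}-\sqrt h)$. Then (2.8) implies $\max_{[0,r_0]}(\beta-\psi)\le2C_1\lambda\sqrt h$, and for small $h$

$$\int_0^{r_0}\psi'(r)^2dr\le C\lambda^{-2}\log(1+1/h)\le1.$$

By the Cameron–Martin formula, (2.8) has probability at most $\mathbb E[D\mathbf 1_A]$, where $A=\{\max_{[0,r_0]}\beta\le2C_1\lambda\sqrt h\}$ and each moment of the density $D$ is bounded uniformly in $h,i,j$. The reflection principle gives

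$$\mathbb E[D\mathbf 1_A]\le\lambda\,\mathbb P(A)+\mathbb E[D\mathbf 1_{\{D>\lambda\}}]\le C\lambda^2\sqrt{h/r_0}+Ch.$$

Therefore $\mathbb P(F_{j,i})\le C\lambda^{2m+5}\sqrt h/\vartheta$. This bound holds trivially when $r_0<h$. Since the sum of $1/\vartheta$ over $i$ is at most $Ch^{-1}\log n$, for small $h$ and every $j$ we have

$$\sum_{i=j+1}^{n-2}\mathbb P(F_{j,i})\le M_0:=\lambda^{2m+6}h^{-1/2}.$$

Let $I$ be the number of active indices in $\{1,\dots,n-2\}$. For $0=i_0<i_1<\dots<i_p$, the events $F_{i_{l-1},i_l}$ are independent. By (2.9),

$$\mathbb E\Big[\binom Ip\mathbf 1_E\Big]\le\sum_{i_1<\dots<i_p}\ \prod_{l=1}^p\mathbb P(F_{i_{l-1},i_l})\le M_0^p.$$

Thus $\mathbb P(E\cap\{I>\lambda M_0\})\le C_p\lambda^{-p}$ for every $p$, and $E'=E\cap\{I\le\lambda M_0\}$ is overwhelming.

STEP 5. *The library.* Put $M=\lceil\lambda M_0\rceil+2$. For $l\le M$, let $\theta_l=t_i$, with label $(i,Z_i)$, if $i$ is the $l$-th active index. If there is no such index, let $\theta_l=T$, with a dummy label. Each $\theta_l$ is a stopping time, and its label is $\mathcal F_{\theta_l}$-measurable with at most $2^{C\lambda}$ possible values. Proposition 4.1 gives a library $\mathscr L$ with

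$$|\mathscr L|\le C\lambda^{2m+8}h^{-1/2}.$$

For $x\in K$, let $\tau^x$ be the first $\theta_l$ whose label satisfies (2.5), or $T$ if there is none. Then $\tau^x\in\mathscr L^{\wedge\vee}$, and $\tau^x=t_{\iota(x)}$ on $E'$. By (2.7) and Proposition 2.1, $\tau^x$ is $C\lambda^{q+2}h$-optimal at $x$. This proves the bound with

$$\gamma=\frac{1/2+(2m+8)\eta}{1-(q+2)\eta},$$

which tends to $1/2$ as $\eta\to0$. ∎

## 3 Optimality of the exponents

**A family of solvable problems.** Let $T=3$, $b=0$ and $g=0$, and let $\sigma$ be a Lipschitz function of time only. Let $\phi\in C^2(\mathbb R^d)$ have bounded second derivatives, with $\phi^+$ Lipschitz. Put

$$\alpha=|\sigma^T\nabla\phi|^2,\qquad\mu=\tfrac12\operatorname{tr}(\sigma\sigma^TD^2\phi),\qquad f=(\phi^+)^2-(T-s)(\alpha+2\mu\phi^+),$$

and assume that $\alpha\ge\max\{1,c|\nabla\phi|^2\}$ on $\{\phi\le0\}$.

**Proposition 3.1.** *This problem satisfies (A) and (B), and $v(s,x)=(T-s)\phi^+(x)^2$. Let $\phi(x)\ge0$, let $\tau$ be $\varepsilon$-optimal at $x$, and let $\delta>0$ satisfy $2\delta\|\mu\|_\infty\le1$. Then*

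$$\mathbb E\big[\phi^+(X^x_\tau)^2\,\mathbf 1_{\{\tau\le2\}}\big]\le\varepsilon.\tag{3.1}$$

*Moreover, with $\zeta=\inf\{s:\phi(X^x_s)\le-\delta\}$, outside an event of probability at most $3\varepsilon/\delta^2$ we have*

$$\zeta\le2\quad\Longrightarrow\quad\tau<\zeta\ \text{ and }\ |\phi(X^x_\tau)|<\delta.\tag{3.2}$$

**Proof.** Let $V=(T-s)(\phi^+)^2$. Itô's formula applies to the semimartingale $\phi(X^x)$ and the functions $a\mapsto(a^\pm)^2$, which have Lipschitz derivatives. For every $\tau\in\mathcal T$ it gives

$$V(0,x)-J(x,\tau)=\mathbb E\Big[V(\tau,X^x_\tau)+\int_0^\tau(T-s)\,\alpha(s,X^x_s)\mathbf 1_{\{\phi(X^x_s)\le0\}}ds\Big].\tag{3.3}$$

The right-hand side is nonnegative, and vanishes when $\tau$ is the entrance time into $\{\phi\le0\}$, truncated at $T$. The same holds from any initial time, so $v=V$ and $S=[0,T)\times\{\phi\le0\}$. Assumptions (A) and (B)-1 are clear. Condition (B)-2 holds because $\phi^+$ is Lipschitz, and (B)-3 holds with $\nu=-\nabla\phi(y)/|\nabla\phi(y)|$ by Taylor's formula.

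Since $T-s\ge1$ for $s\le2$, identity (3.3) implies (3.1). Before $\zeta$, the drift of $\phi^-(X^x)^2$ is $(\alpha-2\mu\phi^-)\mathbf 1_{\{\phi<0\}}\le2\alpha\mathbf 1_{\{\phi<0\}}$. Stopping at $\tau\wedge\zeta\wedge2$ and using (3.3), we get $\delta^2\,\mathbb P(\zeta\le\tau\wedge2)\le2\varepsilon$. By (3.1), the event $\{\tau\le2,\ \phi(X^x_\tau)\ge\delta\}$ has probability at most $\varepsilon/\delta^2$. Outside these two events (3.2) holds. ∎

**Exit from a ball.** Take $k=d=m$, $\sigma=I$, $\phi(x)=1-|x|^2$ and $K=\{|x|\le1/8\}$.

**Theorem 3.1.** *For this problem, $N_0(\varepsilon)\ge c\varepsilon^{-d/2}$ and $N_{\wedge\vee}(\varepsilon)\ge c\varepsilon^{-1/2}$. If $d\le3$, then also $N_\wedge(\varepsilon)\ge c\varepsilon^{-(d+1)/4}$.*

**Proof.** Put $\delta=\kappa\sqrt\varepsilon\le1/8$. The exceptional events of Proposition 3.1 have probability at most $3/\kappa^2$. We fix $\kappa$ so that this is small compared with the probabilities of the Brownian events used below, which depend only on $d$.

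STEP 1. *Minima and maxima.* Let $\mathscr L=\{\tau_1,\dots,\tau_N\}$ and let $\tau\in\mathscr L^{\wedge\vee}$ be $\varepsilon$-optimal at $x\in K$. For each $\omega$, the number $\tau(\omega)$ is one of the $\tau_i(\omega)$. On $\{|W_2|\ge2\}$ we have $\zeta\le2$, so (3.2) gives

$$c\le\sum_{i=1}^N\mathbb P\big(|\phi(x+W_{\tau_i})|<\delta\big).$$

The shell $\{|\phi|<\delta\}$ has volume at most $C\delta$. Integrating over $x\in K$ yields $c\le CN\delta$.

STEP 2. *Partitions.* Let $\tau$ be $\varepsilon$-optimal at two distinct points $x,y\in K$, and put $e=(x-y)/|x-y|$. Consider the event that $|W_2|\ge2$ and that the component of $W$ orthogonal to $e$ has norm at most $1/4$ on $[0,2]$. Its probability is positive and does not depend on $e$. It therefore contains an outcome at which (3.2) holds for both $x$ and $y$.

At this outcome $|W_\tau|\ge3/4$, hence $|\langle e,W_\tau\rangle|\ge1/2$, and

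$$2\delta>|\phi(x+W_\tau)-\phi(y+W_\tau)|=|x-y|\,|\langle e,x+y+2W_\tau\rangle|\ge\tfrac34|x-y|.$$

So the points of $K$ at which a given stopping time is $\varepsilon$-optimal form a set of diameter at most $3\delta$. This gives $N_0(\varepsilon)\ge c\delta^{-d}$.

STEP 3. *Minima.* Let $\tau^x=\min_{i\in I(x)}\tau_i$ be $\varepsilon$-optimal at $x$, where $I(x)\subset\{1,\dots,N\}$ is Borel in $x\in K$ (Remark 2.1). Regard each $\tau_i$ as a Borel function of the path. For $z\in K$ put

$$W^z_s=W_s+(s\wedge1)z,\qquad H=\Big\{\max_{s\le1}|W_s|\le\tfrac14,\ |W_2|\ge2\Big\}.$$

The law of $W^z$ has density $\exp(\langle z,\omega_1\rangle-|z|^2/2)$ with respect to Wiener measure. This is at most $2$ when $|\omega_1|\le3/8$, so for every Borel set $F$ of paths

$$\mathbb P(H\cap\{W^z\in F\})\le2\,\mathbb P(W\in F).\tag{3.4}$$

Call $z$ *good* if $H$ occurs, $\tau^z(W^z)\le2$, and $\phi(z+W^z_s)\ge-\delta$ for all $s\le\tau^z(W^z)$. On $H$ we have $|z+W^z_2|\ge7/4$. By (3.2) and (3.4), each $z$ is good with probability at least $c$. Give a good $z$ as its *color* the least $i\in I(z)$ with $\tau_i(W^z)=\tau^z(W^z)$. By the Cauchy–Schwarz inequality and symmetry, the set of pairs

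$$\{(x,z):\ x,z\text{ are good, have the same color, and }\tau^z(W^z)\le\tau^x(W^x)\}\tag{3.5}$$

has expected Lebesgue measure at least $c/N$.

Take such a pair, of color $i$, and run the rule of $x$ on the path $W^z$. Put $u=\tau^x(W^z)$ and $p=x+W^z_u$. Since $i\in I(x)$,

$$u\le\tau_i(W^z)=\tau^z(W^z)\le\tau^x(W^x)\le2.$$

If $u\ge1$, then $p+(z-x)=z+W^z_u$ and $p-(z-x)=x+W^x_u$, and $\phi\ge-\delta$ at both points. If $u<1$, then $|p\pm(z-x)|\le3/4$. In either case $z-x$ belongs to the Macbeath region

$$\mathcal M(p)=\{e:\ \phi(p+e)\wedge\phi(p-e)\ge-\delta\}=\{e:\ |e|^2+2|\langle p,e\rangle|\le\delta+\phi(p)\}.$$

Its volume is at most $C(\delta+\phi^+(p))^{(d+1)/2}$. Indeed, if $|p|\ge1/2$, the component of $e$ along $p$ is bounded by $\delta+\phi^+(p)$ and the other components by the square root of this number. If $|p|<1/2$, the bound is trivial.

Estimate the expected measure of (3.5) by applying (3.4) and integrating in $z$ first. We find

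$$\frac cN\le2\int_K\mathbb E\big[\operatorname{vol}\mathcal M(X^x_{\tau^x})\,\mathbf 1_{\{\tau^x\le2\}}\big]dx\le C\varepsilon^{(d+1)/4}.$$

The last step uses (3.1) and Jensen's inequality, since $(d+1)/2\le2$. ∎

**Minima in every dimension.** For $k\ge4$ the second moment bound (3.1) is too weak for the preceding argument. We use a counting argument instead, which stores information in small oscillations of the free boundary.

**Theorem 3.2.** *For every $k\ge2$ there are a problem satisfying (A) and (B), with $d=2k+2$, and a $k$-dimensional cube $K$, such that*

$$N_\wedge(\varepsilon)\ge\varepsilon^{-(k+1)/4}\big(\log(1/\varepsilon)\big)^{-C}.$$

**Proof.** STEP 1. *The problem.* Write the state as $(a,x,y)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{k+2}$ and the noise as $(W^0,W')\in\mathbb R\times\mathbb R^{k+2}$. Let

$$X_s=\Big(a+W^0_s,\ x,\ y+\int_0^s(1-r)^+dW'_r\Big),\qquad\phi=1-a+\varphi(x,y),$$

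and $K=[-1,0]\times[0,1]^{k-1}\times\{0\}$. For initial states in $K$, the last component of $X$ is equal after time $1$ to a nondegenerate Gaussian vector $\Xi$, independent of $W^0$.

We build $\varphi$ from layers indexed by $j\ge j_0$, with $j_0$ large. For a given $j$ put

$$\rho=2^{-j},\qquad\delta=\rho^2/j,\qquad\varepsilon_j=\delta^2/j^3,\qquad N=\lfloor\rho^{-(k+1)}/j\rfloor.$$

Let $Q$ range over the dyadic cubes of side $\rho$ in $[0,1]^{k-1}$, and $Q'$ over those in $[\frac1{j+1},\frac1j]\times[0,1]^{k+1}$. Their numbers are

$$U=\rho^{-(k-1)},\qquad U'\asymp j^{-2}\rho^{-(k+2)}.$$

Fix a smooth $[0,1]$-valued bump, compactly supported in the open unit cube of $\mathbb R^{2k+1}$ and equal to $1$ on the concentric cube of half the side. On $Q\times Q'$, let $\varphi$ be the rescaled bump multiplied by $2\delta\chi_j(Q,Q')$, where $\chi_j$ is a $U\times U'$ matrix of signs to be chosen. Outside all layers, let $\varphi=0$.

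The layers have disjoint supports and $C^2$ norm at most $C/j$. Hence $\varphi\in C^2$, with bounds independent of the signs, and $|\varphi|\le1/8$. Proposition 3.1 applies, and no constant below depends on the signs.

STEP 2. *A library determines most of the signs.* Suppose that $N_\wedge(\varepsilon_j)\le N$, with library $\tau_1,\dots,\tau_N$. For $a\in[-1,0]$, let $\tau=\min_{i\in I(a,Q)}\tau_i$ be $\varepsilon_j$-optimal at $(a,x_Q,0)$, where $x_Q$ is the center of $Q$.

Write $\overline W_s=\max_{r\le s}W^0_r$. Let $H_{Q'}$ be the event that $\overline W_1\le1/2$, $\overline W_2\ge3$, and $\Xi$ lies in the concentric half of $Q'$. These events are disjoint. Their union $H$ satisfies

$$\mathbb P(H)\ge cj^{-2},\qquad\mathbb P(H_{Q'})\ge c\,\mathbb P(H)/U'.\tag{3.6}$$

On $H_{Q'}$ we have $\zeta\le2$. Moreover $\phi(X_s)\ge3/8$ for $s\le1$, and $\phi(X_s)=1-a+2\delta\chi_j(Q,Q')-W^0_s$ for $s\ge1$. Whenever (3.2) holds, it follows that $\tau>1$ and

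$$\big|\overline W_\tau-\big(1-a+2\delta\chi_j(Q,Q')\big)\big|<\delta.\tag{3.7}$$

Define the random set $R_a=\{i:\ 1-a-3\delta<\overline W_{\tau_i}<1-a\}$. If the sign in (3.7) is $-1$, an index attaining the minimum $\tau$ belongs to $R_a$. If it is $+1$, every $i\in I(a,Q)$ satisfies $\overline W_{\tau_i}\ge\overline W_\tau>1-a$. Thus (3.7) implies

$$\chi_j(Q,Q')=-1\quad\Longleftrightarrow\quad I(a,Q)\cap R_a\ne\emptyset.\tag{3.8}$$

Since $\int_{-1}^0|R_a|\,da\le3\delta N$, we can fix $a$ with $\mathbb E[\,|R_a|\mid H]\le3\delta N$. On $H_{Q'}$, let $D$ be the number of cubes $Q$ for which (3.8) fails. For each $Q$, property (3.2) fails with probability at most $3j^{-3}$, so $\mathbb E[D\mid H]\le CU/j$.

In each $H_{Q'}$ choose an outcome at which $|R_a|/(\delta N)+jD/U$ does not exceed its conditional mean on $H_{Q'}$. Let $R(Q')$ be the value of $R_a$ at that outcome, and put $I(Q)=I(a,Q)$. By (3.6), these subsets of $\{1,\dots,N\}$ have two properties:

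- $\sum_{Q'}|R(Q')|\le C\delta NU'$;
- for all but $CUU'/j$ pairs $(Q,Q')$, we have $\chi_j(Q,Q')=-1$ exactly when $I(Q)\cap R(Q')\neq\emptyset$.

STEP 3. *Counting.* We count the sign matrices which admit sets with these two properties. There are at most $2^{UN}$ choices for the sets $I(Q)$. There are at most $(NU'+1)^{C\delta NU'}\le2^{Cj\delta NU'}$ choices for the sets $R(Q')$, and $2^{o(UU')}$ choices for the exceptional pairs. Now

$$\frac{UN}{UU'}\le Cj\rho,\qquad\frac{j\delta NU'}{UU'}\le\frac1j.$$

So only $2^{o(UU')}$ of the $2^{UU'}$ sign matrices admit such sets, as $j\to\infty$.

For each $j\ge j_0$ choose $\chi_j$ among the remaining matrices. By Step 2,

$$N_\wedge(2^{-4j}j^{-5})>2^{(k+1)j}/j,\qquad j\ge j_0.$$

The theorem follows because $N_\wedge$ is nonincreasing. ∎

**Remark 3.1.** The exponents in (1.4) hold for every $d\ge k$, and Theorems 3.1 and 3.2 show that they are optimal in this generality. The example in Theorem 3.2 has $d>k$. We do not know whether the exponent $(k+1)/4$ is also attained when $d=k\ge4$.

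## 4 A representation result for stopping times and a covering result

The first result turns any rule based on finitely many labels into a minimum of maxima. It holds in an arbitrary filtration.

**Proposition 4.1.** *Let $\theta_1\le\dots\le\theta_M$ belong to $\mathcal T$, and let $Z_i$ be $\mathcal F_{\theta_i}$-measurable with at most $2^\ell$ values, $\ell\ge1$. There is a library $\mathscr L$ with at most $2M\ell+1$ elements such that, for all deterministic sets $A_1,\dots,A_M$,*

$$\tau=\min\{\theta_i:\ (Z_1,\dots,Z_i)\in A_i\}\ \in\ \mathscr L^{\wedge\vee},\qquad\min\emptyset:=T.$$

**Proof.** We may assume that $Z_i=(Z_i^1,\dots,Z_i^\ell)\in\{0,1\}^\ell$. For $a\in\{0,1\}$, let $\theta_{i,l,a}$ equal $\theta_i$ if $Z_i^l=a$, and $T$ otherwise. This is a stopping time because $\{Z_i^l=a\}\in\mathcal F_{\theta_i}$. Let $\mathscr L$ consist of these stopping times and the constant $T$.

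For a deterministic string $z=(z_1,\dots,z_i)$, the maximum of $\theta_{j,l,z_j^l}$ over $j\le i$ and $l\le\ell$ equals $\theta_i$ if $(Z_1,\dots,Z_i)=z$, and $T$ otherwise. Hence

$$\tau=T\wedge\min_{i\le M}\ \min_{z\in A_i}\ \max_{j\le i,\ l\le\ell}\theta_{j,l,z_j^l}.\qquad∎$$

The second result provides a small family of balls which can approximately touch any ball of radius at most one from inside, at any point of $K$.

**Proposition 4.2.** *Let $K\subset\mathbb R^k$ be compact and $\delta\in(0,1)$. There is a family $\mathcal B$ of at most $C\delta^{-(k+1)/2}$ closed balls, contained in the $9$-neighborhood of $K$, with the following property. If $x\in K$ and $|x-\bar x|\le1$, then some $B\in\mathcal B$ contains $x$ and satisfies*

$$|x'-\bar x|^2\le|x-\bar x|^2+35\,\delta\qquad\text{for all }x'\in B.$$

**Proof.** STEP 1. *The family.* Include $C\delta^{-k/2}$ balls of radius $\sqrt\delta$, centered in $K$, which cover $K$. Next, for each $\rho=2^{-j}\in(\sqrt\delta/2,1]$, let $H_\rho$ be the set of points within distance $1$ of $K$ which have some coordinate in $\frac{\rho}{3\sqrt k}\mathbb Z$. It lies in $C/\rho$ hyperplanes, so it has a $\sqrt\delta$-net $P_\rho\subset H_\rho$ with at most $C\rho^{-1}\delta^{-(k-1)/2}$ points.

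Include every ball centered in $P_\rho$ whose radius is a positive multiple of $\delta/\rho$ not exceeding $8\rho$. There are at most $C\rho\,\delta^{-(k+1)/2}$ such balls. Summing over $\rho$ gives the required cardinality.

STEP 2. *The touching property.* Put $r=|x-\bar x|$. If $r\le\sqrt\delta$, any ball of the first kind containing $x$ will do, since $(r+2\sqrt\delta)^2\le r^2+8\delta$.

Otherwise take $\rho$ with $\rho\le r<2\rho$. Along the middle third of the segment $[\bar x,x]$, some coordinate varies by at least $\rho/(3\sqrt k)$. This part of the segment therefore contains a point $z\in H_\rho$. Choose $z'\in P_\rho$ with $|z'-z|\le\sqrt\delta$. Apply the inequality

$$|a+e|\le|a|+\frac{\langle a,e\rangle}{|a|}+\frac{|e|^2}{2|a|}$$

with $e=z'-z$, first to $a=z-x$ and then to $a=z-\bar x$. These two vectors have opposite directions and length at least $r/3$. The linear terms cancel, and

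$$|z'-x|+|z'-\bar x|\le r+3\delta/r.$$

Let $R$ be the least positive multiple of $\delta/\rho$ with $R\ge|z'-x|$. Then $R\le\frac23r+\sqrt\delta+\delta/\rho<8\rho$, so the ball $B$ of center $z'$ and radius $R$ belongs to $\mathcal B$. It contains $x$, and each $x'\in B$ satisfies

$$|x'-\bar x|\le R+|z'-\bar x|\le r+5\delta/r.$$

Since $r^2>\delta$, the square of the right-hand side is at most $r^2+35\,\delta$. ∎
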